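# Adaptive Regression on the Real Line up to and beyond the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function is observed in Gaussian noise of variance $\sigma^2$ on a grid of bin-width $h$, and is estimated at a point under power loss. Its Fourier transform lies in a weighted $L^2$-ball with an unknown monotone weight. We construct one estimator which is adaptively minimax, with the exact constant, on every non-parametric scale of such balls whose aliasing error is $o(\sigma\sqrt{\log(1/h)})$. This order is sharp: beyond it, adaptively minimax estimators need not exist. We compute the unavoidable additional factor in the risk, and show that the same estimator attains it. At any fixed point other than the origin, the factor is $\sqrt3$ for the full scale. For the standard scales of infinitely differentiable functions it changes from $1$ to $2/\sqrt\pi$ when the bandwidth passes the Nyquist frequency. For these scales and convex loss we also find the exact risk throughout the transition.

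**Keywords:** Non-parametric Statistics, Adaptive Estimation, Exact Constants, Aliasing, Optimal Recovery.

## 1 Introduction

When a function is estimated at a point, ignorance of its smoothness costs a logarithmic factor in the risk. Exact constants for this loss are usually computed in the white noise model, or under conditions which make the design asymptotically invisible. Here we remove such conditions for the equidistant model

$$y_\ell=f(\ell h)+\xi_\ell,\qquad \ell\in\mathbb Z,\tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors, $h\to0$, and loss $|\cdot|^p$, $p>0$.

Our starting point is Artiles and Levit (2003). They considered the classes $\mathcal A(\alpha)$, $\alpha=(\gamma,\beta,r)\in\mathbb R_+^3$, defined by

$$\int\frac{\gamma}{\beta^2}\,e^{2|\gamma t|^r}|\mathcal F[f](t)|^2dt\le1,\qquad \mathcal F[f](t)=\int e^{itu}f(u)\,du .$$

Put

$$\epsilon^2=\sigma^2h,\qquad L=\frac12\log\frac{\beta^2}{\pi\gamma\epsilon^2},\qquad s_h=\frac{L^{1/r}}{\gamma}.$$

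Their main result (Theorems 3, 5 and 6) concerns scales on which $r$ stays in a compact subset of $(0,\infty)$, $L\to\infty$, $s_h\to\infty$, and

$$h^{1-\delta}s_h\to0\ \text{ for some }\delta>0,\qquad\qquad L/\log\log s_h\to\infty .\tag{2}$$

On these scales a version of Lepski's procedure is adaptively minimax, and the $p$-th root of its risk is equivalent to

$$\big(p\,\epsilon^2s_h\log s_h/\pi\big)^{1/2}.\tag{3}$$

We drop both conditions in (2), and we allow an arbitrary monotone weight in the definition of the class. The outcome is governed by the *aliasing error* $a$, the worst error of noiseless cardinal (sinc) interpolation over the class. It has to be compared with

$$\Phi_h=\sigma\sqrt{p\log(1/h)} .$$

The conclusions are as follows.

1. One estimator is adaptively minimax on every non-parametric scale with $a=o(\Phi_h)$. In particular, (2) can be replaced by $s_h\le\pi/h$. The second condition in (2) is then necessary and sufficient for the risk to be given by (3).
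2. The constant $\pi$ cannot be increased. If bandwidths up to $c/h$, $c>\pi$, are admitted, no adaptively minimax estimator exists at points off the grid. The least possible additional factor is $2/\sqrt\pi$.
3. On the full scale, the least additional factor is an explicit function of the position of the point between two nodes. Its maximum is $\sqrt3$. The estimator of item 1 attains this factor, and also that of item 2.
4. For $p\ge1$ we find the exact risk on the scales of item 2 in the critical zone $a\asymp\Phi_h$ as well. On the part of such a scale where $a\le A\Phi_h$, an adaptively minimax estimator exists if and only if $A\le4/(2-\sqrt\pi)$.

Items 1–3 are Theorem 6 together with Theorem 2, and item 4 is Theorem 7.

The logarithmic price of adaptation goes back to Lepski (1990); see also Brown and Low (1996). In white noise, exact constants were found by Lepski and Spokoiny (1997) for Hölder classes, by Tsybakov (1998) for Sobolev classes, and by Lepski and Levit (1998) for infinitely differentiable functions. Klemelä and Tsybakov (2001) related such constants to optimal recovery, in the spirit of Donoho (1994), and our normalization $\psi$ is of this type. Cai and Low (2005) described adaptation over convex classes, up to constant factors, by between-class moduli of continuity. Golubev (2020) studied selection among projection estimators. Aliasing plays no role in these results.

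For a *known* class, efficient estimation of analytic functions was studied by Golubev, Levit and Tsybakov (1996). Optimal interpolation filters on a grid are classical; see Stein (1999), Levit (2018) and Haldar (2024). I am not aware of earlier exact adaptive results in which the aliasing error matters.

Our estimator combines two known devices. One is the use of auxiliary estimators indexed symmetrically by pairs, as in Goldenshluger and Lepski (2008). The other is the max–min aggregation of pairwise affine estimators of Juditsky and Nemirovski (2018). With a suitable pairing and penalty they give an oracle inequality with leading constant one.

Section 2 fixes the notation and Section 3 collects facts about linear estimators. Section 4 evaluates the quantities attached to a known class. Section 5 contains the adaptive estimator and the optimality results.

## 2 The Model

**Definition 1** *A weight is an even function $w:\mathbb R\to[0,\infty)$, non-increasing on $[0,\infty)$, with $0<\int w<\infty$. The class $\mathcal A(w)$ consists of the real functions $f(u)=\frac1{2\pi}\int e^{-itu}\mathcal F[f](t)\,dt$ such that $\mathcal F[f]$ vanishes where $w$ does and*

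$$\frac1{2\pi}\int\frac{|\mathcal F[f](t)|^2}{w(t)}\,dt\le1 .$$

Sobolev balls and balls of band-limited functions are of this form. The class $\mathcal A(\alpha)$ corresponds to

$$w_\alpha(t)=\frac{\beta^2}{2\pi\gamma}e^{-2|\gamma t|^r}=\frac{\epsilon^2}{2}\,e^{2L-2|\gamma t|^r}.\tag{4}$$

We identify $\alpha$ with $w_\alpha$. Note that $w_\alpha(s_h)=\epsilon^2/2$.

Fix $p>0$ and write $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. The risk of an estimator $\tilde f$ of $f(x)$ is

$$R(\tilde f,w)=\sup_{f\in\mathcal A(w)}\big(\mathbf E_f|\tilde f-f(x)|^p\big)^{1/p}.$$

The point $x$, the noise level $\sigma$ and the weight may all depend on $h$. Asymptotic statements are proved along arbitrary sequences $h\to0$, and therefore hold uniformly over scales. Constants $C$ depend only on $p$. Put

$$N=\pi/h,\qquad \tau=x/h,\qquad z=e^{2\pi i\tau},\qquad \lambda_h=\sqrt{p\log(1/h)},\qquad\Phi_h=\sigma\lambda_h .$$

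For functions on $[-N,N]$ let $\langle g\rangle=\frac1{2\pi}\int_{-N}^Ng$ and $\|g\|^2=\langle|g|^2\rangle$. A *filter* is a function $M\in L^2[-N,N]$ with $M(-t)=\overline{M(t)}$. It defines the linear estimator

$$\hat f_M=h\sum_\ell\langle M\bar e_\ell\rangle\,y_\ell,\qquad e_\ell(t)=e^{it(x-\ell h)} .$$

The filter $\mathbb 1_{[-s,s]}$ gives the sinc-kernel estimator with bandwidth $s$, and $M=1$ gives the cardinal series. Define

$$b(M)=\sup_{f\in\mathcal A(w)}|\mathbf E_f\hat f_M-f(x)|,\qquad a=b(1),\qquad\rho=\inf_Mb(M).$$

Thus $a$ is the aliasing error, and $\rho$ is the error of optimal recovery from noiseless samples. Finally, put

$$\omega(u)=\inf_M\{b(M)+u\epsilon\|M\|\},\qquad S=\frac{\pi\,\omega(1)^2}{\epsilon^2},\qquad\lambda=\sqrt{p\log S},\qquad\psi=\omega(\lambda).\tag{5}$$

The number $S$ is an effective bandwidth, and $\lambda,\psi$ are used only when $S\to\infty$. Formulas (8) and (10) below express all these quantities through $w$.

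## 3 Auxiliary Results

For $|t|\le N$ let

$$w_k(t)=w(t+2kN),\qquad W=\sum_kw_k,\qquad H=W-w_0,\qquad\zeta=\frac1W\sum_kw_k\bar z^k,$$

with $\zeta=1$ where $W=0$. The functions $W$ and $H$ are even and bounded, and $\zeta$ is a filter with $|\zeta|\le1$.

As $t$ runs over $[0,N]$, the ranges of $|t+2kN|$, $k\ne0$, tile $[N,\infty)$. Hence the total variations on $[0,N]$ of the functions $w_k$, $k\neq0$, add up to $w(N)$. Consequently

$$d^2\epsilon^2:=\sup H\le w(N)+\inf H\le\inf W .\tag{6}$$

With $f\in\mathcal A(w)$ we associate $F(t)=e^{-itx}\mathcal F[f](t)$ and its folded version $G(t)=\sum_kz^kF(t+2kN)$, $|t|\le N$.

**Lemma 1**

(a) *There is a centered Gaussian process $\eta$, linear in $M$, with $\mathbf E\eta(M)^2=\|M\|^2$, such that*

$$\hat f_M=\langle MG\rangle+\epsilon\eta(M).\quad\text{Moreover,}\quad h\sum_\ell f(\ell h)^2=\|G\|^2.\tag{7}$$

(b) *The supremum defining $b(M)$ is attained, and*

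$$b(M)^2=\Big\langle\sum_kw_k|\bar z^k-M|^2\Big\rangle=\rho^2+\langle W|M-\zeta|^2\rangle,\qquad\rho^2=\langle W(1-|\zeta|^2)\rangle.\tag{8}$$

(c) *If $|M|\le1$, and $M=1$ on $[-s,s]$ with $s\le N$, then $b(M)^2\le\frac4\pi\int_s^\infty w$.*

(d) *If $|1-M_1|\le|1-M_2|$ pointwise, then $b(M_1)\le b(M_2)+d\epsilon\|M_1-M_2\|$.*

**Proof.** (a) Since $W$ is bounded, the Cauchy–Schwarz inequality gives $G\in L^2$. Fourier inversion gives $f(\ell h)=\langle Ge_\ell\rangle$. The functions $\sqrt h\,e_\ell$ form an orthonormal basis, so (7) follows from Parseval's identity.

(b) We have $f(x)-\langle MG\rangle=\langle\sum_k(1-Mz^k)F(\cdot+2kN)\rangle$. The Cauchy–Schwarz inequality gives the first expression in (8). Equality holds when $F(\cdot+2kN)$ is a suitable positive multiple of $w_k\overline{(1-Mz^k)}$, and this choice defines a real $f$. The rest follows by expanding around the weighted mean $\zeta$.

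(c) The factors $|\bar z^k-M|^2$ are at most 4, and they vanish at frequencies in $[-s,s]$.

(d) We have $|\bar z^k-M_1|\le|\bar z^k-M_2|+|M_1-M_2|\mathbb 1_{\{k\ne0\}}$. Apply Minkowski's inequality in (8). □

The next lemma is the usual duality between linear estimation and the modulus of continuity (cf. Donoho, 1994), written out for model (1). For $\mu>0$ put $q=W/(W+\mu)$ and $M_\mu=q\zeta$.

**Lemma 2** *The function $\omega(u)$ is non-decreasing, $\omega(u)/u$ is non-increasing, and $\rho\le\omega(u)\le\rho+u\sigma$. For $u\ge0$ and $0<s\le N$,*

$$\omega(u)=\max\Big\{f(x):f\in\mathcal A(w),\ \sum_\ell f(\ell h)^2\le u^2\sigma^2\Big\},\tag{9}$$

$$\omega(u)^2=\inf_{\mu>0}\Big(1+\frac{u^2\epsilon^2}{\mu}\Big)Q(\mu),\qquad Q(\mu):=\rho^2+\mu\langle q|\zeta|^2\rangle,\tag{10}$$

$$\omega(u)^2\ge\frac s\pi\min\Big(u^2\epsilon^2,\ \inf_{[0,s]}W\Big).\tag{11}$$

*Moreover, $Q(\mu)=b(M_\mu)^2+\mu\|M_\mu\|^2\ge\mu\langle q\rangle$.*

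**Proof.** The first assertions follow from (5), since $\epsilon\|\zeta\|\le\sigma$.

The class $\mathcal A(w)$ is the unit ball of a Hilbert space, hence weakly compact. The function $f(x)-\langle MG\rangle+u\epsilon\|M\|$ is affine and weakly continuous in $f$, and convex and continuous in $M$. By the minimax theorem (Sion, 1958), $\inf_M$ and $\max_f$ may be exchanged. The infimum over $M$ equals $f(x)$ if $\|G\|\le u\epsilon$, and $-\infty$ otherwise. This proves (9).

Next,

$$(b(M)+u\epsilon\|M\|)^2=\inf_{\mu>0}(1+u^2\epsilon^2/\mu)\big(b(M)^2+\mu\|M\|^2\big).\tag{12}$$

By (8), the last factor is minimized pointwise by $M_\mu$, with value $Q(\mu)$. This gives (10). Since $W\ge\mu q$, we have $\rho^2\ge\mu\langle q(1-|\zeta|^2)\rangle$, whence $Q(\mu)\ge\mu\langle q\rangle$. With $v=\inf_{[0,s]}W$ it follows that

$$\omega(u)^2\ge\frac s\pi\inf_{\mu>0}\frac{v(\mu+u^2\epsilon^2)}{\mu+v},$$

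which is (11). □

For an even function $g:[-N,N]\to[0,1]$, let $T_g(t)$ be $g(N)$ plus the total variation of $g$ on $[t,N]$. Clearly $g\le T_g$. Folding destroys the monotonicity of the optimal filters, but their variation remains under control.

**Lemma 3** *If $g=|M_\mu|$, then $T_g(t)\le6q(t)<6$ for $0\le t\le N$.*

**Proof.** Write $M=M_\mu$, $w_*=w(N)$ and $c=\mu+\inf H$. For $t_1<t_2$ in $[0,N]$ we have the identity

$$M(t_1)-M(t_2)=\sum_k\frac{(w_k(t_1)-w_k(t_2))\,(\bar z^k-M(t_2))}{\mu+W(t_1)} .$$

Sum the absolute values over a partition of $[t,N]$. The terms with $k\ne0$ contribute at most $2w_*/(\mu+w_*)\le2q(t)$.

By (6), $|1-M|\le(\mu+2H)/(\mu+W)\le2(c+w_*)/(c+w)$. So the term with $k=0$ is at most

$$2(c+w_*)\Big(\frac1{c+w(t_2)}-\frac1{c+w(t_1)}\Big).$$

These terms telescope to $2(w(t)-w_*)/(c+w(t))\le2q(t)$. Finally, $W(N)\le2W(t)$ by (6), so $g(N)\le q(N)\le2q(t)$. □

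We shall use two standard inequalities. First, for every $\delta>0$,

$$\|X+Y\|_p\le(1+\delta)\|X\|_p+C_\delta\|Y\|_p .\tag{13}$$

Second, let $Y$ be the supremum of countably many centered jointly Gaussian variables with variances at most $v^2$, and let $\mathbf EY<\infty$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) states that $\mathbf P(Y>\mathbf EY+vu)\le e^{-u^2/2}$ for $u\ge0$. By integration,

$$\mathbf E(Y-\mathbf EY-vu)_+^p\le Cv^pe^{-u^2/2},\qquad u\ge0.\tag{14}$$

## 4 Regression in a Known Class

### 4.1 Cardinal Interpolation and Optimal Recovery

Put $\kappa(\tau)=1$ for $\tau\in\mathbb Z$. For other $\tau$ put

$$\kappa(\tau)^2=\sup_{n\ge2}\frac{2(1-c_nD_n)}{1-D_n^2},\qquad D_n=\frac{\sin n\pi\tau}{n\sin\pi\tau},\qquad c_n=\begin{cases}1,&n\text{ odd},\\ \cos\pi\tau,&n\text{ even}.\end{cases}\tag{15}$$

**Theorem 1** *Every weight satisfies $a\le\kappa(\tau)\rho$. If $\tau\in\mathbb Z$, then $a=\rho=0$. If $\tau\notin\mathbb Z$, then $\sup_{\alpha\in\mathbb R^3_+}a/\rho=\kappa(\tau)$ and*

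$$\sqrt2\le\kappa(\tau)\le\kappa(1/2)=\sqrt3 .$$

**Proof.** The case $z=1$ is clear from (8), so let $\tau\notin\mathbb Z$. Denote by $I_n$ the set of the first $n$ terms of $0,-1,1,-2,2,\dots$. The mean of $\bar z^k$ over $I_n$ has modulus $|D_n|$ and real part $c_nD_n$. Hence, for all $n\ge1$ and all complex numbers $M$,

$$\sum_{k\in I_n}|\bar z^k-1|^2\le\kappa(\tau)^2\sum_{k\in I_n}|\bar z^k-M|^2 .$$

On $[0,N]$ we have $w_0\ge w_{-1}\ge w_1\ge w_{-2}\ge\dots$. So the sequence $(w_k(t))_k$ is a non-negative combination of the indicators of the sets $I_n$. Summing and integrating gives $a\le\kappa(\tau)b(M)$ for every filter $M$.

For $w=\mathbb 1_{[-nN,nN]}$, the ratio $a^2/\rho^2$ is the $n$-th term in (15). This weight is the $L^1$-limit of $e^{-2|\gamma t|^r}$ for $\gamma=1/(nN)$ and $r\to\infty$. Both $a^2$ and $\rho^2=\min_{|M|\le1}b(M)^2$ are $L^1$-continuous in $w$, by (8). Thus the supremum over $\alpha$ equals $\kappa(\tau)$.

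To bound $\kappa$, we may assume $0<\tau\le1/2$. Put $c=\cos\pi\tau\in[0,1)$. We claim that $D_n\ge-1/3$. For $n\le5$ this follows from

$$D_2=c,\qquad D_3=\frac{4c^2-1}3,\qquad D_4=2c^3-c\ge-\frac2{3\sqrt6},\qquad D_5=\frac{16c^4-12c^2+1}5\ge-\frac14 .$$

For $n\ge6$, a negative $D_n$ requires $\tau>1/n$, and then $n\sin\pi\tau\ge n\sin(\pi/n)\ge3$.

If $n$ is odd or $D_n\le0$, the $n$-th term in (15) is therefore at most $2/(1+D_n)\le3$. If $n$ is even and $D_n>0$, then $D_n\le c$ because $|\sin n\pi\tau|\le\frac n2\sin2\pi\tau$, and the term is at most 2. The term with $n=2$ equals 2. The term with $n=3$ equals 3 at $\tau=1/2$. □

### 4.2 The Classes $\mathcal A(\gamma,\beta,r)$

Call a sequence or a scale of parameters $\alpha$ *standard* if $r$ stays in a compact subset of $(0,\infty)$ and $L\to\infty$ uniformly. The regular scales of Artiles and Levit (2003) are the standard scales which satisfy the first condition in (2).

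Suppose that $r$ stays in such a compact set and $(\gamma s)^r\to\infty$. The substitution $v=(\gamma t)^r-(\gamma s)^r$ and dominated convergence give, for fixed $j\ge0$,

$$\int_s^\infty(t/s)^jw_\alpha(t)\,dt\sim\frac{s\,w_\alpha(s)}{2r(\gamma s)^r}.\tag{16}$$

They also show that the range $t\ge2s$ contributes a negligible part of this integral.

**Theorem 2** *Let $\alpha$ be standard and $s_h\le N$. Then $a=o(\sigma)$ and $s_h/2\le S\le(1+o(1))s_h$. If also $s_h\to\infty$, then*

$$\psi^2=\frac{p\,\epsilon^2s_h\log s_h}{\pi}\left[\Big(1-\frac{\log\log s_h}{2L}\Big)_+^{1/r}+o(1)\right].\tag{17}$$

**Proof.** By Lemma 1(c) and (16),

$$b(M)=o(\epsilon\sqrt{s_h})\quad\text{uniformly over }|M|\le1\text{ with }M=1\text{ on }[-s_h,s_h].\tag{18}$$

The choice $M=1$ gives $a=o(\sigma)$, and $M=\mathbb 1_{[-s_h,s_h]}$ gives the upper bound for $S$. The lower bound for $S$ follows from (11).

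Let $s_h\to\infty$, so that $\lambda^2\sim p\log s_h$. Pass to a subsequence along which $r$ converges and the first term in the square brackets tends to some $\vartheta\in[0,1]$. For fixed $v>0$, by (4),

$$\log\frac{w_\alpha(vs_h)}{\lambda^2\epsilon^2}=2L(1-v^r)-\log\log s_h+O(1).$$

This tends to $+\infty$ if $v<\vartheta$, and to $-\infty$ if $v>\vartheta$.

For $v<\vartheta$, (11) gives $\psi^2\ge\lambda^2\epsilon^2vs_h/\pi$ for small $h$. For $\vartheta<v\le1$, and also for $v=\vartheta=1$, we eventually have $w_\alpha(vs_h)\le\lambda^2\epsilon^2$. The filter $\mathbb 1_{[-vs_h,vs_h]}$ then gives $\psi^2\le(1+o(1))\lambda^2\epsilon^2vs_h/\pi$, by Lemma 1(c) and (16). Let $v\to\vartheta$. □

Thus $\psi$ is equivalent to (3) if and only if $L/\log\log s_h\to\infty$. For example, $s_h=h^{-1/2}$ and $L=\log\log s_h$, with $r$ fixed, define a regular scale on which the bracket in (17) tends to $2^{-1/r}$.

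Beyond the Nyquist frequency, the best interpolation filter has a logistic profile near $N$. For an integer $n\ge1$ and $0\le t\le N$, put

$$K_n(t)=1+(z-1)\varphi_n(t),\qquad\varphi_n(t)=\frac{\mathbb 1\{1-t/N<n^{-2/3}\}}{1+e^{4n(1-t/N)}},\qquad K_n(-t)=\overline{K_n(t)} .$$

Note that $|K_n|\le1$.

**Lemma 4** *Let $\alpha$ be standard, $hs_h=O(1)$, and $\nu=\lceil r(\gamma N)^r\rceil$. Then*

$$\rho=\Big(\frac{\sqrt\pi}2+o(1)\Big)a,\qquad b(K_\nu)=(1+o(1))\rho,\qquad\sup_{n\ge\nu}b(K_n)\le(1+o(1))a .$$

**Proof.** All these quantities vanish if $z=1$, so let $z\ne1$. We have $\nu\to\infty$, since $(\gamma N)^r=L(N/s_h)^r$. Put $\Omega=|1-z|^2w(N)N/(\pi\nu)$.

Consider filters equal to $1+(z-1)\varphi$ on $[0,N]$, with $0\le\varphi\le1$. For $k\ne0,-1$ we have

$$|\bar z^k-M|\le(|k|+1)|1-z|,\qquad 2\le|k|+1\le|t+2kN|/N.$$

By (16) with $j=2$, these terms contribute $o(\Omega)$ to (8). Thus, uniformly in $\varphi$,

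$$b(M)^2=\frac{|1-z|^2}\pi\int_0^N\big[w_0\varphi^2+w_{-1}(1-\varphi)^2\big]dt+o(\Omega).$$

For $\varphi=0$, (16) gives $a^2\sim\Omega/2$.

Put $v=\nu(1-t/N)$. By Taylor's formula, $w_0\sim w(N)e^{2v}$ and $w_{-1}\sim w(N)e^{-2v}$, uniformly in the zone $v\le\nu^{1/3}$. By (16), this zone carries all but a negligible part of $\int_0^Nw_{-1}$. So if $\varphi$ vanishes outside the zone,

$$b(M)^2=(1+o(1))\,\Omega\int_0^{\nu^{1/3}}\big[e^{2v}\varphi^2+e^{-2v}(1-\varphi)^2\big]dv+o(\Omega).$$

As $\varphi$ increases from 0 to $\varphi_\nu$, the integrand decreases from $e^{-2v}$ to $(2\cosh2v)^{-1}$. The integral of the latter function over $(0,\infty)$ is $\pi/8$, so $b(K_\nu)^2\sim\pi\Omega/8$. Since $0\le\varphi_n\le\varphi_\nu$ for $n\ge\nu$, the third assertion also follows.

Finally, every filter satisfies

$$w_0|1-M|^2+w_{-1}|z-M|^2\ge|1-z|^2\frac{w_0w_{-1}}{w_0+w_{-1}} .$$

Integrating over the zone gives $\rho^2\ge(1-o(1))\pi\Omega/8$. As $\rho\le b(K_\nu)$, the proof is complete. □

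## 5 Adaptive Minimax Regression

### 5.1 Functional Scales and Deficiency

**Definition 2** *A scale $\mathcal K_h$ is a non-empty set of weights depending on $h$. It is non-parametric (NP) if $\inf_{w\in\mathcal K_h}S\to\infty$.*

By (11), $S\ge\min(s_h,N)/2$ for the classes $\mathcal A(\alpha)$. So every NP scale in the sense of Artiles and Levit (2003), where $s_h\to\infty$ is required, is NP in the present sense.

We keep their class $\mathcal F_p$ of competing estimators. It consists of the estimators with $R(\tilde f,\alpha)=O(\epsilon)$ uniformly on every standard scale on which $s_h$ is bounded. Such estimators satisfy $\mathbf E_0|\tilde f|^p=O(\epsilon^p)$.

**Definition 3** *The deficiency of $f^*\in\mathcal F_p$ on a scale is*

$$\Delta(f^*,\mathcal K)=\sup_{\tilde f\in\mathcal F_p}\ \limsup_{h\to0}\ \sup_{w\in\mathcal K_h}\frac{R(f^*,w)}{R(\tilde f,w)} .$$

*The estimator is adaptively minimax if $\Delta(f^*,\mathcal K)=1$. We write $\Delta(\mathcal K)=\inf_{f^*\in\mathcal F_p}\Delta(f^*,\mathcal K)$.*

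The deficiency is always at least 1. Deficiency one is exactly the optimality criterion of Lepski and Levit (1998) and of Artiles and Levit (2003).

### 5.2 The Adaptive Estimator: Upper Bound

**Theorem 3** *For every $p>0$ there is an estimator $\hat f$, depending only on $p,h,\sigma,x$, with the following properties for arbitrary weights $w=w_h$.*

(a) *If $S=O(1)$, then $R(\hat f,w)=O(\epsilon)$. In particular, $\hat f\in\mathcal F_p$.*

(b) *If $S\to\infty$, then $R(\hat f,w)\le(1+o(1))(\psi+a-\rho)$.*

(c) *If $S\to\infty$ and $a=o(\Phi_h)$, then $R(\hat f,w)\le(1+o(1))\psi$.*

**The adaptive estimator.** For an even function $g:[-N,N]\to[0,1]$ of bounded variation, put

$$J(g)=e+\int_0^NT_g,\qquad\Lambda(g)=\sqrt{p\log J(g)},\qquad\Pi(g)=\Lambda(g)\|g\|+\Lambda(g)^{2/3}J(g)^{1/2}.$$

Note that $\|g\|^2\le J(g)$.

Let $\mathcal M$ be the countable set of even functions $m$ with rational values in $[0,1]$ and $T_m(0)\le6$ which, for some $n$, are constant on each of $[0,N/n],(N/n,2N/n],\dots,(N-N/n,N]$. With the Boolean sum $m\oplus m'=m+m'-mm'$, define

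$$\hat f=\sup_{m\in\mathcal M}\ \inf_{m'\in\mathcal M}\Big\{\hat f_{m\oplus m'}-\epsilon\Pi(m)+\epsilon\Pi(m')\Big\}.\tag{19}$$

The proof below shows that $\hat f$ is finite almost surely.

The filter $m\oplus m'$ passes each frequency at least as fully as either of its components. Apart from aliasing, it therefore inherits the bias bound of the better component. The penalty of the other component absorbs the additional noise. Two lemmas make this precise.

**Lemma 5** *For every measurable even function $g:[-N,N]\to[0,1]$, the variables*

$$Z=\sup_{m\in\mathcal M}\big(|\eta(gm)|-\Pi(m)\big)_+,\qquad Z'=\sup_{m\in\mathcal M}|\eta(gm)|$$

*satisfy $\|Z\|_p\le C$ and $\epsilon\|Z'\|_p\le C\sigma$.*

**Proof.** Let $\eta'$ be an independent copy of $\eta$. As a process in $m$, the sum $\eta(gm)+\eta'(\sqrt{1-g^2}\,m)$ has the law of $\eta(m)$. By Jensen's inequality, moments of order at least 1 of $\sup|\eta(gm)|$ over any subset of $\mathcal M$ are bounded by those for $g=1$.

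The process $B(t)=\eta(\mathbb 1_{[-t,t]})$ is a Brownian motion with variance $t/\pi$. Each $m\in\mathcal M$ has the form $\sum c_i\mathbb 1_{[-t_i,t_i]}$, with $\sum|c_i|\le6$ and $\sum|c_i|t_i\le J(m)$. Thus $|\eta(m)|\le6\sup_{t\le N}|B(t)|$, which proves the bound for $Z'$.

For $j\ge1$, let $\mathcal M_j=\{m\in\mathcal M:e^j\le J(m)<e^{j+1}\}$, ignoring empty blocks, and let $\Lambda_j=\sqrt{pj}$. With $v=e^{j+1}$, Brownian scaling gives

$$\mathbf E\sup_{\mathcal M_j}|\eta(m)|\le7v\,\mathbf E\sup_t\frac{|B(t)|}{v+t}\le Ce^{j/2}.$$

Put

$$n_j(m)=\|m\|+e^{j/2}\Lambda_j^{-1/2}\le Ce^{j/2},\qquad Y_j=\sup_{\mathcal M_j}\frac{|\eta(gm)|}{n_j(m)}.$$

The Gaussian variables in this supremum have variances at most 1, and $\mathbf EY_j\le C_1\Lambda_j^{1/2}$. Let $u_j=\Lambda_j+(C_1+1)\Lambda_j^{1/2}$. For $m\in\mathcal M_j$ and $j\ge j_0(p)$,

$$u_jn_j(m)\le\Lambda_j\|m\|+C\Lambda_j^{1/2}e^{j/2}\le\Pi(m).$$

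By (14), the contribution of such a block to $\mathbf EZ^p$ is at most

$$Ce^{pj/2}\,\mathbf E(Y_j-u_j)_+^p\le Ce^{pj/2}e^{-(\Lambda_j+\Lambda_j^{1/2})^2/2}\le Ce^{-(pj)^{3/4}}.$$

This is summable. Each block with $j<j_0$ contributes at most $C\,\mathbf EY_j^p\le C$. □

**Lemma 6** *Let $g:[-N,N]\to[0,1]$ be even, with $T_g(0)<6$. For every weight, every $\theta\in[0,1]$ and every $\delta>0$,*

$$R(\hat f,w)\le(1+\delta)\sup_{m\in\mathcal M}\Big\{\epsilon\Pi(g)+b(m\oplus g)-\theta\epsilon\Pi(m)\Big\}+C_\delta\big(\epsilon\|g\|+\epsilon+\theta\sigma\big).$$

**Proof.** First let $g\in\mathcal M$. In (19), take $m'=g$ for an upper bound and $m=g$ for a lower bound. Since $\oplus$ is symmetric,

$$|\hat f-f(x)|\le\epsilon\Pi(g)+\sup_m\big\{|\hat f_{m\oplus g}-f(x)|-\epsilon\Pi(m)\big\}.$$

We have $\eta(m\oplus g)=\eta(g)+\eta((1-g)m)$. With $Z,Z'$ defined for the function $1-g$,

$$|\eta((1-g)m)|-(1-\theta)\Pi(m)\le(1-\theta)Z+\theta Z' .$$

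Hence $|\hat f-f(x)|$ is at most the supremum in the statement plus $\epsilon(|\eta(g)|+Z+\theta Z')$. That supremum is non-negative, as $m=g$ shows. The claim follows from (13) and Lemma 5.

For a general $g$, form the step function which takes the values of $g$ at the right endpoints of $n$ equal intervals. This does not increase $T_g$. Perturb the values by $o(1/n)$ to make them rational. For large $n$ we obtain $g_n\in\mathcal M$, with $\|g_n-g\|\to0$ and $\limsup J(g_n)\le J(g)$. By (8),

$$|b(m\oplus g_n)-b(m\oplus g)|\le(\sup W)^{1/2}\|g_n-g\|$$

for all $m$. So the inequality passes to the limit. □

**Proof of Theorem 3.** Put $u=1$ in case (a), and $u=\lambda$ in cases (b) and (c). Choose $\mu$ which attains the infimum in (10) up to a factor $1+o(1)$. Put $M=M_\mu$ and $g=|M|\le q$. By (12), Lemmas 2 and 3, and $\omega(u)\le u\,\omega(1)$,

$$b(M)+u\epsilon\|g\|\le(1+o(1))\,\omega(u),\qquad\|g\|^2\le J(g)\le e+6\pi\langle q\rangle\le e+\frac{C\omega(u)^2}{u^2\epsilon^2}\le e+CS.\tag{20}$$

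We next bound the bias. Write $\zeta=|\zeta|e^{2iv}$. Then

$$|g-\zeta|^2=|M-\zeta|^2+4q|\zeta|^2\sin^2v,\qquad|1-\zeta|^2\ge4|\zeta|\sin^2v .$$

Since $g\le m\oplus g\le1$, convexity gives $|m\oplus g-\zeta|^2\le|M-\zeta|^2+|1-\zeta|^2$. By (8), and because $a\ge\rho$ and $b(M)\ge\rho$,

$$b(m\oplus g)\le\big(b(M)^2+a^2-\rho^2\big)^{1/2}\le b(M)+a-\rho .\tag{21}$$

(a) By (20), $\Pi(g)$ and $\|g\|$ are bounded. By Theorem 1, $a\le\sqrt3\rho\le\sqrt3\,\omega(1)=O(\epsilon)$. Apply Lemma 6 with $\theta=0$, and (21). Membership in $\mathcal F_p$ follows from the bound on $S$ in Theorem 2.

(b) Now $\psi\ge\omega(1)=\epsilon\sqrt{S/\pi}$, so $\lambda\epsilon=o(\psi)$. By (20), $\Lambda(g)\le(1+o(1))\lambda$ and $\epsilon J(g)^{1/2}=O(\psi/\lambda)$. Therefore

$$b(M)+\epsilon\Pi(g)\le(1+o(1))\psi,\qquad\epsilon\|g\|+\epsilon=O(\psi/\lambda).\tag{22}$$

Apply Lemma 6 with $\theta=0$, and (21).

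(c) By (6) and (11), $\omega(v)\ge\sigma\min(v,d)$ for all $v\ge0$. Passing to subsequences, we may assume that $d/\lambda$ either stays away from zero or tends to zero.

In the first case $d\to\infty$. Hence $\omega(1)\ge\sigma$, so $S\ge N$ and $\lambda\ge\lambda_h$. It follows that $\psi/\Phi_h$ stays away from zero. Thus $a=o(\psi)$, and (b) applies.

In the second case $\psi\ge\sigma d$. Also $\omega(1)\le a+\sigma\le\Phi_h$ for small $h$, so $\lambda=O(\lambda_h)$ and $\theta:=2d/\lambda_h\to0$. We have $|1-m\oplus g|\le1-g\le|1-M|$ and $|m\oplus g-M|\le m+2g$. By Lemma 1(d),

$$b(m\oplus g)\le b(M)+2d\epsilon\|g\|+d\epsilon\|m\| .$$

The middle term is $o(\psi)$ by (22). If $J(m)\ge h^{-1/4}$, then $\Lambda(m)\ge\lambda_h/2$, so the last term is at most $\theta\epsilon\Pi(m)$. Otherwise it is at most $d\epsilon h^{-1/8}\le h^{3/8}\psi$. Finally, $\theta\sigma\le2\psi/\lambda_h$. Lemma 6 with this $\theta$, together with (22), proves (c). □

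### 5.3 Lower Bounds: Optimality Results

The first lower bound is the two-point argument of Lepski (1990) and of Brown and Low (1996), applied to the extremal function in (9).

**Theorem 4** *If $\mathbf E_0|\tilde f|^p=O(\epsilon^p)$ and $S\to\infty$, then $R(\tilde f,w)\ge(1-o(1))\psi$.*

**Proof.** Fix $0<\delta<1/2$. By Lemma 2 there is $f\in\mathcal A(w)$ with

$$f(x)\ge(1-\delta)\psi,\qquad v^2:=\sigma^{-2}\sum_\ell f(\ell h)^2\le(1-\delta)^2\lambda^2.$$

Let $E=\{|\tilde f|>\delta\psi\}$. Since $\psi\ge\epsilon\sqrt{S/\pi}$, Markov's inequality gives $\mathbf P_0(E)=O(S^{-p/2})=O(e^{-\lambda^2/2})$.

Under $\mathbf P_f$, the variable $X=\log(d\mathbf P_f/d\mathbf P_0)$ is $\mathcal N(v^2/2,v^2)$. By Chebyshev's inequality,

$$\mathbf P_f(E)\le e^{(1-\delta)\lambda^2/2}\,\mathbf P_0(E)+\mathbf P_f\big(X>(1-\delta)\lambda^2/2\big)\to0 .$$

Outside $E$ the error is at least $(1-2\delta)\psi$. Let $\delta\to0$. □

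The second lower bound is specific to the discrete model. Fix $0<r_-\le r_+<\infty$, and numbers $n_h\to\infty$ with $hn_h\to0$. Define the scales

$$\begin{aligned}\mathcal N_h&=\{\alpha:\ r=r_-,\ L\ge n_h,\ s_h=N\},\\ \mathcal V_h(c)&=\{\alpha:\ r_-\le r\le r_+,\ L\ge n_h,\ n_h\le s_h\le c/h\},\\ \mathcal U_h(A)&=\{\alpha\in\mathbb R_+^3:\ S\ge n_h,\ a\le A\Phi_h\}.\end{aligned}$$

All three are NP. On $\mathcal N_h$ we have $a=o(\sigma)$ and $S\asymp N$, by Theorem 2. Theorem 3 and the bound $\psi\le\rho+\lambda\sigma$ then give

$$\sup_{\alpha\in\mathcal N_h}R(\hat f,\alpha)\le(1+o(1))\Phi_h .\tag{23}$$

An estimator which behaves well on $\mathcal N_h$ has to imitate the cardinal series, and so it inherits the aliasing error.

**Theorem 5** *Let $f^*$ be any estimator, and let $R_0=\sup_{\alpha\in\mathcal N_h}R(f^*,\alpha)$. For every weight $w$ and every $\delta>0$,*

$$a\le(1+\delta)R(f^*,w)+C_\delta R_0 .$$

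*If $p\ge1$, then $a\le R(f^*,w)+R_0$.*

**Proof.** Keep $h$ fixed, and choose $f\in\mathcal A(w)$ with $f(x)-\langle G\rangle=a$. For $s<N$, let $f_s$ be the real function with Fourier transform $e^{itx}G(t)\mathbb 1_{[-s,s]}(t)$.

On $\mathcal N_h$ the parameter $\gamma$ may be arbitrarily large, and

$$w_\alpha(t)=\tfrac12\epsilon^2\exp\{2\gamma^r(N^r-|t|^r)\}.$$

As $\gamma\to\infty$, this tends to infinity uniformly on $[-s,s]$. So $f_s$ belongs to a class of $\mathcal N_h$, and $\mathbf E_{f_s}|f^*-f_s(x)|^p\le R_0^p$.

Let $s\uparrow N$. Then $f_s(x)\to\langle G\rangle$. By (7), the samples of $f_s$ converge in $\ell^2$ to those of $f$, so $\mathbf P_{f_s}\to\mathbf P_f$ in total variation. Truncating the loss, passing to the limit, and removing the truncation, we obtain $\mathbf E_f|f^*-\langle G\rangle|^p\le R_0^p$.

Now apply (13), or Minkowski's inequality if $p\ge1$, to $a=(f(x)-f^*)+(f^*-\langle G\rangle)$. □

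To turn this into a bound on the deficiency, we need competitors in $\mathcal F_p$ which beat the cardinal series on one prescribed class.

**Lemma 7** *For any weights $w_h$ there is $\tilde f\in\mathcal F_p$ with $R(\tilde f,w_h)\le(1+o(1))(\rho+\Phi_h)$.*

**Proof.** Let $s=\sqrt N$. Put $M=1$ on $[-s,s]$ and $M=\zeta$ elsewhere, where $\zeta$ is computed from $w=w_h$. The function

$$\Gamma(t)=\sum_{k\ge1}|1-z^k|^2\big(w(2kN-t)+w(2kN+t)\big)$$

satisfies $a^2=\frac1\pi\int_0^N\Gamma$, and $\Gamma(t)\le2\Gamma(t')$ for $0\le t\le t'\le N$. Hence, by (8) and Theorem 1,

$$b(M)^2\le\rho^2+\frac1\pi\int_0^s\Gamma\le\rho^2+\frac{2s}{N-s}\,a^2=(1+o(1))\rho^2 .$$

Put $\chi_h=\sigma(\lambda_h+\sqrt{\lambda_h})$. Let $\tilde f$ be the point of $[\hat f_M-\chi_h,\hat f_M+\chi_h]$ nearest to $\hat f$. On $\mathcal A(w_h)$ we have $|\tilde f-f(x)|\le b(M)+\chi_h+\epsilon|\eta(M)|$. Since $\epsilon\|M\|\le\sigma$, the risk bound follows.

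On any other class, with $b(M)$ now computed for that class,

$$|\tilde f-f(x)|\le|\hat f-f(x)|+b(M)+(\epsilon|\eta(M)|-\chi_h)_+ .$$

The last term has $p$-th moment at most $C\sigma^pe^{-\lambda_h^2/2}=C\epsilon^p$. On a standard scale with bounded $s_h$, the first two terms are $O(\epsilon)$ in $L^p$, by Theorem 3(a) and (18). Thus $\tilde f\in\mathcal F_p$. □

We can now state the main result. Put $\bar\kappa=\limsup_{h\to0}\kappa(x/h)$. Say that $x$ is *off the grid* if $x/h\notin\mathbb Z$ for arbitrarily small $h$. Every fixed $x\ne0$ is off the grid and has $\bar\kappa=\sqrt3$.

**Theorem 6** *Let $p>0$, and let $\hat f$ be the estimator (19).*

(a) *On every NP scale with $\sup_{w\in\mathcal K_h}a=o(\Phi_h)$, the estimator $\hat f$ is adaptively minimax, and $R(\hat f,w)\sim\psi$ uniformly. This includes $\mathcal V_h(c)$ for $0<c\le\pi$.*

(b) *If $\pi<c<\infty$ and $x$ is off the grid, then*

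$$\Delta(\mathcal V(c))=\Delta(\hat f,\mathcal V(c))=2/\sqrt\pi .$$

(c) *On every NP scale, $\Delta(\hat f,\mathcal K)\le\bar\kappa\le\sqrt3$. If $\mathcal K_h\supset\mathcal U_h(A_h)$ for some $A_h\to\infty$, however slowly, then*

$$\Delta(\mathcal K)=\Delta(\hat f,\mathcal K)=\bar\kappa .$$

**Proof.** Part (a) follows from Theorems 2, 3(c) and 4.

**Upper bounds in (b) and (c).** If $a\le k\rho$ with $k\ge1$, then $\psi+a-\rho\le k\psi$, because $\rho\le\psi$. By Theorem 1 we may always take $k=\kappa(x/h)$. On $\mathcal V_h(c)$ we may take $k=2/\sqrt\pi+o(1)$, by Lemma 4. Apply Theorems 3(b) and 4.

**Lower bounds in (b) and (c).** If $x$ is not off the grid, then $\bar\kappa=1$ and there is nothing to prove. Otherwise let $f^*\in\mathcal F_p$ have finite deficiency. In both cases the scale contains $\mathcal N_h$ for small $h$. Comparison with $\hat f$ and (23) give $R_0=O(\Phi_h)$.

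Consider those $h$ for which $x/h\notin\mathbb Z$. Suppose that $\alpha_h$ is in the scale and $a/\Phi_h\to\infty$. Theorem 5 gives $R(f^*,\alpha_h)\ge(1-o(1))a$. Since $\rho\ge a/\sqrt3$, Lemma 7 provides a competitor with risk at most $(1+o(1))\rho$. So the deficiency of $f^*$ is at least $\limsup a/\rho$ along $\alpha_h$. It remains to choose $\alpha_h$.

In (b), take $r=r_-$ and $s_h=c/h$. For fixed $h$ and $\gamma\to\infty$, the weight (4) tends to infinity on $(N,c/h)$, so $a\to\infty$. Choose $\gamma$ so that $L\ge n_h$ and $a\ge\Phi_h/h$. By Lemma 4, $a/\rho\to2/\sqrt\pi$.

In (c), note that $a$ and $\rho$ are proportional to $\beta$. By Theorem 1, choose $(\gamma,r)$ with $a/\rho\ge\kappa(x/h)-h$, and then $\beta$ with $a=A_h\Phi_h$. For small $h$ we have $S\ge\pi\rho^2/\epsilon^2\ge1/h\ge n_h$. So this $\alpha_h$ belongs to $\mathcal U_h(A_h)$. □

**Remark 1** At design points $a=0$, so part (a) applies to all NP scales. At an arbitrary point, it applies to every NP scale on which the non-adaptive minimax risks are $O(\sigma)$. Indeed, (9) with $u=0$ gives functions $\pm f$ which vanish on the grid and take the values $\pm\rho$ at $x$. So every risk is at least $2^{-1/p}\rho\ge2^{-1/p}a/\sqrt3$. For fixed $\sigma$, this covers all NP scales on which uniformly consistent estimation is possible.

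### 5.4 The Critical Zone

For general weights with $a\asymp\Phi_h$, Theorems 3 and 4 only place the risk of $\hat f$ between $\psi$ and $\psi+a-\rho$. On the scales $\mathcal V_h(c)$, a correction of $\hat f$ gives the exact answer.

**Theorem 7** *Let $p\ge1$, $\pi<c<\infty$ and $\Psi=\max(\psi,\,a-\Phi_h)$.*

(a) *There is $\check f\in\mathcal F_p$ with $R(\check f,\alpha)\le(1+o(1))\Psi$ uniformly on $\mathcal V_h(c)$. In particular, $\check f$ is adaptively minimax on $\mathcal N_h$.*

(b) *Every $f^*\in\mathcal F_p$ which is adaptively minimax on $\mathcal N_h$ satisfies $R(f^*,\alpha)\ge(1-o(1))\Psi$ uniformly on $\mathcal V_h(c)$.*

(c) *Let $x$ be off the grid and $A>0$. The scale $\{\alpha\in\mathcal V_h(c):a\le A\Phi_h\}$ admits an adaptively minimax estimator if and only if $A\le4/(2-\sqrt\pi)$.*

**Proof.** (a) Put $n_0=\lceil\sqrt{n_h}\rceil$ and $s_*=(1-n_0^{-2/3})N$. For $n\ge n_0$ let $X_n=\hat f_{K_n}$, and note that $K_n=1$ on $[-s_*,s_*]$. With $\chi_h$ as in Lemma 7, define

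$$U^+=\inf_{n\ge n_0}\max\Big\{X_n+\chi_h,\ \sup_{j\ge n}X_j-\chi_h\Big\},\qquad U^-=\sup_{n\ge n_0}\min\Big\{X_n-\chi_h,\ \inf_{j\ge n}X_j+\chi_h\Big\},$$

$$\check f=\max\{U^-,\min(\hat f,U^+)\}.$$

*The noise.* Let $Y=\sup_{n\ge n_0}\epsilon|\eta(K_n)|$. Since $\varphi_n$ is monotone, $K_n$ is an average of the filters equal to 1 on $[0,v]$ and to $z$ on $(v,N]$. For these filters, $\eta$ equals $\eta(1)$ plus a Brownian motion in $N-v$ of variance at most $4N/\pi$. Hence $\mathbf EY\le C\sigma$. Since $|K_n|\le1$, (14) gives, for small $h$,

$$\|Y\|_p\le C\sigma,\qquad\|(Y-\chi_h)_+\|_p\le C\epsilon .$$

*A first bound.* Let $b_0=\sup_{n\ge n_0}b(K_n)$. We have $U^+\ge\inf X_n+\chi_h$ and $U^-\le\sup X_n-\chi_h$. So

$$|\check f-f(x)|\le|\hat f-f(x)|+b_0+(Y-\chi_h)_+ .\tag{24}$$

Together with (18) and Theorem 3(a), this shows that $\check f\in\mathcal F_p$.

*A second bound.* On $\mathcal V_h(c)$, the index $\nu$ of Lemma 4 exceeds $n_0$ for small $h$. Put

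$$V=Y+\max\Big\{b(K_\nu)+\chi_h,\ \sup_{n\ge\nu}b(K_n)-\chi_h\Big\}.$$

The choice $n=\nu$ shows that $U^+\le f(x)+V$. The maximum in the definition of $U^+$ is at least $X_n+\chi_h$ for $n\ge\nu$, and at least $X_\nu-\chi_h$ for $n\le\nu$. Hence $U^+\ge f(x)-V$. By symmetry, $|U^--f(x)|\le V$, and therefore $|\check f-f(x)|\le V$. Lemma 4 now gives

$$R(\check f,\alpha)\le(1+o(1))\max(\rho+\Phi_h,\ a-\Phi_h).\tag{25}$$

*Comparison with $\psi$.* By (11), $w(s_*)\ge\epsilon^2$ implies $S\ge s_*\ge1/h$, and so $\lambda\ge\lambda_h$. Passing to subsequences, we consider two cases.

Suppose that $w(s_*)=O(\lambda_h^2\epsilon^2)$. The preceding observation shows that $w(s_*)=O(\lambda^2\epsilon^2)$, so (11) gives $Nw(s_*)=O(\psi^2)$. By Lemma 1(c) and (16), both $a$ and $b_0$ are $o(\psi)$. Then (24) and Theorem 3(b) give $R(\check f,\alpha)\le(1+o(1))\psi$.

Suppose that $w(s_*)/(\lambda_h^2\epsilon^2)\to\infty$. The term $k=0$ of (8) and the triangle inequality give, for every filter,

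$$\|M\|\ge\sqrt{s_*/\pi}-b(M)/\sqrt{w(s_*)} .$$

Hence $b(M)+\lambda_h\epsilon\|M\|\ge(1-o(1))(b(M)+\Phi_h)$, uniformly in $M$. So $\psi\ge(1-o(1))(\rho+\Phi_h)$, and (25) gives the claim.

(b) By (23), $R_0\le(1+o(1))\Phi_h$. So Theorem 5 gives $R(f^*,\alpha)\ge a-\Phi_h-o(\Phi_h)$. If $a>\Phi_h$, then $\Psi\ge\rho\ge\Phi_h/\sqrt3$, and the last term is $o(\Psi)$. Combine this with Theorem 4.

(c) The condition on $A$ is equivalent to $A-1\le A\sqrt\pi/2+1$. If it holds, Lemma 4 gives $a-\Phi_h\le(1+o(1))(\rho+\Phi_h)$ on the scale. Both cases in the proof of (a) then yield $R(\check f,\alpha)\le(1+o(1))\psi$. By Theorem 4, $\check f$ is adaptively minimax.

Suppose that the condition fails, and let $x/h\notin\mathbb Z$. Take $r=r_-$. As in the proof of Theorem 6(b), choose $\gamma$ so large that $(\gamma N)^r\ge n_h$ and that $a>A\Phi_h$ when $s_h=c/h$. Now decrease $\beta$ until $s_h=N$, where $a=o(\sigma)$. By continuity, we pass through some $\alpha_h\in\mathcal V_h(c)$ with $a=A\Phi_h$.

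The scale contains $\mathcal N_h$ for small $h$. By (b), an adaptively minimax estimator would have risk at least $(A-1-o(1))\Phi_h$ at $\alpha_h$. Lemmas 4 and 7 provide a competitor with risk at most $(A\sqrt\pi/2+1+o(1))\Phi_h$ there. This is a contradiction. □
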